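\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\vx}{\mathbf x}
\newcommand{\vu}{\mathbf u}
\newcommand{\ve}{\mathbf e}
\newcommand{\vc}{\mathbf c}
\newcommand{\vH}{\mathbf H}
\newcommand{\vbeta}{\boldsymbol\beta}
\newcommand{\vDelta}{\boldsymbol\Delta}
\newcommand{\vSigma}{\boldsymbol\Sigma}
\newcommand{\vxi}{\boldsymbol\xi}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\trans}{^{\top}}

\begin{document}

\title{Renewable Estimation without Any Batch Constraints: Which Generalized Linear Models Allow It?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Renewable estimators replace past batches of data by a summary of about $p^2$ numbers. For least squares, the result does not depend on how the observations were divided into batches. We determine which generalized linear models can be estimated with the same freedom. Let an i.i.d.\ sample of size $N$, polynomial in $p$, come from a sparse model with canonical link and be batched arbitrarily. Among all one-pass procedures that store substantially less than the raw data, root-$N$ estimation is possible if and only if the response has a continuous part, in a sense made precise by an integrability condition. Efficient estimation is possible if and only if the response is Gaussian. With a continuous part, one matrix and one vector give a lasso estimator that has the offline rate and is the same for every batching. For logistic and Poisson regression, $M$ bits are worth at most about $M/p$ observations, so a random subsample is nearly optimal. The same condition governs every fixed dimension $p\ge2$: it holds if and only if finitely many moments identify the coefficients when the covariate distribution is unknown.
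\end{abstract}

\section{Introduction}

\subsection{Background and literature review}

Online methods process a data set one batch at a time and keep only a summary of what they have seen. The model case is least squares. The Gram matrix and the inner products with the response are sums over observations. They can be accumulated over any number of batches and sites, in any order, and they return the offline estimator exactly. This also holds for the lasso with squared loss, which \citet{guo} use to handle changes between tasks.

For other generalized linear models (GLMs), the usual substitute is a quadratic expansion of the loss of each batch around the running estimate. This is the renewable estimation of \citet{luosong}. \citet{luo} carried it over to high dimensions, with an error bound that grows exponentially in the number of batches. \citet{gao} removed that growth by keeping the historical gradients, and also treated data spread over several sites; see also \citet{ham}. Their summary has $O(p^2)$ entries and attains the rate of the offline lasso. However, the expansion point must be accurate at the time it is used, and their theory assumes homogeneous batches and sites. They leave heterogeneous covariates and responses as an open direction.

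Less is known about summaries that need no expansion point. The Pitman--Koopman--Darmois theorem describes the parametric families with a sufficient statistic of fixed dimension \citep{koopman}, and \citet{order} gives an analogue for order-invariant online learners. \citet{huggins} construct approximate polynomial summaries for GLMs. For logistic regression, \citet{alvarez} shows that no continuous state of fixed dimension reproduces the exact cumulative fit, and \citet{munteanu} bound the space needed to approximate the loss on worst-case data. These results concern a given likelihood or learning rule. They leave open whether a different estimator could be statistically as accurate when the model is correct.

\subsection{Motivation and contributions}

A pooled data set can follow a GLM even though its batches do not. This happens when the site or the recording time of an observation depends on its outcome, as when severe cases are referred to one hospital. The offline estimator is unaffected, and so is online least squares. We ask which other GLMs admit a renewable estimator with no restriction on the number, size, order or composition of the batches. For canonical links, and unless nearly all the data are stored, the answer is as follows.

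\begin{center}
\begin{tabular}{lcc}
\hline
Response & Root-$N$ rate & Efficiency\\
\hline
Gaussian & yes & yes\\
Gamma, inverse Gaussian, compound Poisson--gamma & yes & no\\
Bernoulli, binomial, Poisson, negative binomial & no & no\\
\hline
\end{tabular}
\end{center}

There are three contributions.
(1) The main result, Theorem~\ref{thm:main}, gives necessary and sufficient conditions for both columns. It covers every natural exponential family and every one-pass procedure, with no limit on computation.
(2) For logistic and Poisson regression, Theorem~\ref{thm:count} nearly determines the best error for each memory budget. It shows that the guarantee of \citet{gao} cannot be extended to arbitrarily heterogeneous batches by any change of surrogate loss.
(3) Theorem~\ref{thm:pkd} is a Pitman--Koopman--Darmois type theorem for regression with unknown design. In fixed dimension, finitely many sums identify the coefficients exactly under the condition that governs the first column.

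The new content lies in the converse statements. The positive construction is a regression form of score matching \citep{hyvarinen} and rests on the Stein identity for exponential families \citep{hudson}. Its linearity and its $\ell_1$-penalized form were developed for graphical models by \citet{forbes} and \citet{lin}. Our converse proofs also borrow three ideas. Distributions that agree in all low-order statistics were used against non-interactive learning by \citet{dagan}. Lemma~\ref{lem:stream} belongs to the line of memory lower bounds of \citet{raz} and \citet{grt}, and truncates likelihood ratios as in \citet{pensia}; bounds for noisy parities appear in \citet{gklr} and \citet{lpn}. The rationality step in Theorem~\ref{thm:pkd} follows work of \citet{timorin} on maps that send lines into hyperplanes.

\subsection{Notations and organization}

We write $\|\cdot\|_r$ for vector $\ell_r$ norms, $\|\cdot\|_0$ for the number of nonzero entries, $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix, and $\ve_j$ for the coordinate vectors. The uniform distribution on a cube $[-1,1]^d$ is $U$, whatever the dimension $d$. Total variation distance is $\TV$, and $\Phi$ is the standard normal distribution function. Constants $C$ may change between occurrences and never depend on $p$, $N$ or $M$.

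Section~\ref{sec:add} treats summaries that are sums over observations. Section~\ref{sec:all} treats all one-pass procedures. Section~\ref{sec:con} discusses limitations, and the proofs follow the references.

\section{Batch-invariant renewable estimation}\label{sec:add}

Given $\vx\in\R^p$, where $p\ge2$, the response has distribution
\[
\exp\{y\theta-g(\theta)\}\,\nu(dy),\qquad \theta=\vx\trans\vbeta_0,\qquad g(\theta)=\log\int e^{y\theta}\nu(dy).
\]
A \emph{model} $P$ is the joint law of $z=(\vx,y)$. It consists of $\vbeta_0$ and an unknown covariate distribution, called the design. The pooled sample $z_1,\ldots,z_N$ is i.i.d.\ from $P$.

\begin{assumption}\label{a1}
The known probability measure $\nu$ is not a point mass, and $g$ is finite on a neighborhood of $[-1,1]$.
\end{assumption}

\begin{assumption}\label{a2}
We have $\|\vx\|_\infty\le1$ and $\vSigma:=\E(\vx\vx\trans)\succeq k_1\mathbf I$ for a fixed $k_1\in(0,1/6]$. Moreover, $\|\vbeta_0\|_0\le s$ and $\|\vbeta_0\|_1\le1$.
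\end{assumption}

Assumption~\ref{a1} is in force throughout. Any natural exponential family takes this form after fixing an offset and rescaling $y$. Let $\mathcal P_s$ be the class of models satisfying Assumption~\ref{a2}. Our lower bounds use only designs whose density with respect to $U$ lies between $1/2$ and $2$. Such designs are sub-Gaussian and have $\vSigma\succeq\mathbf I/6$.

Let $\rho$ be the Lebesgue density of the absolutely continuous part of $\nu$. We say that the response \emph{has a continuous part} if
\begin{equation}\label{C}\tag{C}
\int_J\frac{dy}{\rho(y)}<\infty\quad\text{for some nonempty bounded open interval }J.
\end{equation}
This holds when $\rho$ is continuous and positive at some point. It fails for every discrete response.

Suppose that \eqref{C} holds. Take a continuously differentiable $f\ge0$, not identically zero, with compact support in $J$. Set $w=f/\rho$ and $r=-f'/\rho$. Both are defined to be zero where $\rho=0$ and on a Lebesgue-null set carrying the singular part of $\nu$. Then
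\begin{equation}\label{eq:stein}
\E\{r(y)-\theta w(y)\mid\vx\}=-e^{-g(\theta)}\int\{f(y)e^{\theta y}\}'\,dy=0 .
\end{equation}
This estimating function is linear in $\vbeta_0$. It suggests the summaries
\[
\hat\vH=\frac1N\sum_{i=1}^Nw(y_i)\vx_i\vx_i\trans,\qquad \hat\vc=\frac1N\sum_{i=1}^Nr(y_i)\vx_i
\]
and the convex program
\begin{equation}\label{eq:lasso}
\hat\vbeta\in\argmin_{\vbeta\in\R^p}\Big\{\frac12\vbeta\trans\hat\vH\vbeta-\hat\vc\trans\vbeta+\lambda\|\vbeta\|_1\Big\}.
\end{equation}
Each batch or site adds its terms to the two sums, so the estimator is the same for every batching.

\begin{thm}\label{thm:lasso}
Suppose that \eqref{C} holds and $P\in\mathcal P_s$. Let $\lambda=t\sqrt{\log(p)/N}$ with $t\ge1$. With probability at least $1-C/t^2-Cs^2\log(p)/N$, the program \eqref{eq:lasso} has a solution, and every solution satisfies
\[
\|\hat\vbeta-\vbeta_0\|_2\le C\sqrt s\,\lambda,\qquad\|\hat\vbeta-\vbeta_0\|_1\le Cs\lambda .
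\]
If $\rho$ is bounded away from zero on $J$, $t\ge C$ and $N\ge Cs^2\log(p)$, the probability is at least $1-1/p$.
\end{thm}

One might hope to treat discrete responses with a longer list of sums $\sum_i\phi(z_i)$. No finite list works, even with two covariates.

\begin{thm}\label{thm:pkd}
Fix $p\ge2$. Consider the models with $\|\vbeta_0\|_1<1/2$ whose design has a density between $1/2$ and $2$ with respect to $U$. The following are equivalent.
\begin{itemize}
\item[(i)] Condition \eqref{C} holds.
\item[(ii)] For some $D<\infty$ and some $\phi\in L^2(U\otimes\nu;\R^D)$, the vector $\E_P\phi(z)$ determines $\vbeta_0$ among these models.
\end{itemize}
\end{thm}

\begin{rmk}
The map $\phi$ need not be continuous, and (ii) asks only for identification rather than sufficiency. When \eqref{C} fails, the average $N^{-1}\sum_i\phi(z_i)$ has the same limit under two different coefficient vectors. No continuous function of it is then a consistent estimator.
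\end{rmk}

\section{General renewable estimation under arbitrary batching}\label{sec:all}

We now allow the summary to adapt to the data in any way. A method that works for all batch sizes must work for batches of size one. A \emph{one-pass procedure with $M$ bits} starts from a fixed state $V_0$. At time $t$ it computes $V_t\in\{0,1\}^M$ from $V_{t-1}$ and the $t$-th observation presented, and at the end it computes $\hat\vbeta$ from $V_N$. All these maps are arbitrary measurable functions. They may depend on $t$, on $N$, and on a random seed that is stored for free.

An \emph{arrangement} $\pi$ is a rule for ordering the pooled sample before it is presented. It may be random and may depend on the sample and on $P$, but not on the seed. If the summary is invariant to order, the arrangement has no effect, and the lower bounds below hold for ordinary i.i.d.\ streams.

It is enough to study the first coefficient $\beta_{0,1}$. Consider a sequence of procedures indexed by $p\to\infty$. Call it \emph{root-$N$ consistent} if $\sqrt N(\hat\beta_1-\beta_{0,1})=O_P(1)$ uniformly over $P\in\mathcal P_s$ and all arrangements. Call it \emph{efficient} if, along every sequence of models in $\mathcal P_s$ and arrangements,
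\[
\frac{\sqrt N(\hat\beta_1-\beta_{0,1})}{\sigma(P)}\rightsquigarrow \mathcal N(0,1),\qquad
\sigma^2(P):=\ve_1\trans\big[\E\{g''(\vx\trans\vbeta_0)\vx\vx\trans\}\big]^{-1}\ve_1 .
\]
Thus $\sigma^2(P)$ is the usual inverse-information variance of the offline maximum likelihood estimator. Put $s_0(\kappa,\eta):=2\lceil(4\kappa+4)/\eta\rceil$.

\begin{thm}\label{thm:main}
Fix $\kappa\ge4$, $\eta\in(0,1)$ and $s\ge s_0(\kappa,\eta)$. Let $N=\lfloor p^\kappa\rfloor$, and consider one-pass procedures with $M=o(Np^{1-\eta})$ bits.
\begin{itemize}
\item[(a)] A root-$N$ consistent procedure exists if and only if \eqref{C} holds.
\item[(b)] An efficient procedure exists if and only if $\nu$ is Gaussian.
\end{itemize}
In both positive cases, $O(p^2\log N)$ bits suffice and the estimator does not depend on the arrangement.
\end{thm}

The raw data consist of about $Np$ numbers, so the negative statements persist until the memory is nearly as large as the data. For the most common discrete models we can also quantify the loss.

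\begin{thm}\label{thm:count}
Suppose that $\nu$ is supported on the integers and $g$ is finite on $\R$, as in logistic, binomial and Poisson regression. Fix $\kappa>0$, $\eta\in(0,1)$ and $s\ge s_0(\kappa,\eta)$. As $p\to\infty$, uniformly over $N\le p^\kappa$, over $M$, and over one-pass procedures with $M$ bits,
\[
\sup_{P\in\mathcal P_s,\ \pi}\PP\left\{|\hat\beta_1-\beta_{0,1}|\ge\frac{p^{-\eta}}{\sqrt{1+M/p}}\right\}\ge\frac12-o(1).
\]
\end{thm}

\begin{rmk}
Theorem~\ref{thm:count} is sharp up to a factor of order $p^\eta\log p$. With $M$ bits one can store the rounded observations at $n\asymp M/(p\log p)$ randomly chosen positions. They form a random subsample under every arrangement. For fixed $s$ and $\log p\ll n\le N$, the lasso on this subsample has error of order $\sqrt{\log(p)/n}\asymp(M/p)^{-1/2}\log p$ \citep{negahban}.

For example, take logistic regression with $N=p^4$ and ignore logarithms. With homogeneous batches, the $O(p^2)$ summary of \citet{gao} has error $p^{-2}$. Under arbitrary batching, every summary of $O(p^2\log p)$ bits has error at least $p^{-1/2-\eta}$. For gamma regression, \eqref{eq:lasso} keeps the error $p^{-2}$.
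\end{rmk}

\begin{rmk}
The proofs use only a simple kind of arrangement. Each observation is assigned independently to one of two sites, with a probability depending on $(\vx,y)$, and the first site reports first. The data within each site are i.i.d.

The first site gives a procedure with limited memory no usable information about the support of $\vbeta_0$. The procedure therefore misses small changes in high-order interactions among the active covariates (Lemma~\ref{lem:stream}). Root-$N$ estimation then requires an unbiased estimating function built from low-order interactions. Such a function forces a differential equation for a measure dominated by $\nu$, which gives \eqref{C} (Lemmas~\ref{lem:laplace} and~\ref{lem:rigid}). Efficiency requires the score itself to have low order, which forces $g$ to be a polynomial.
\end{rmk}

\section{Conclusion and discussions}\label{sec:con}

Online least squares is efficient, uses a small summary, and is indifferent to batching. Among GLMs with canonical link, only the Gaussian model has all three properties. Other responses with a continuous part keep the last two and the root-$N$ rate. For discrete responses, attaining that rate with a small summary requires some assumption on how the batches were formed.

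The results have several limits. Theorems~\ref{thm:main} and~\ref{thm:count} are asymptotic, take $N$ polynomial in $p$, and require the sparsity to exceed a constant that we have not optimized. Their arrangements depend on the responses, so they give no lower bound for batching that depends on the covariates alone. For discrete families not covered by Theorem~\ref{thm:count}, such as the negative binomial, we exclude the root-$N$ rate but do not find the best rate. The smallest attainable variance for non-Gaussian continuous responses, and the classification for non-canonical links, also remain open here.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\section*{Supplementary Material}
\section{Technical proofs}

\subsection{Some useful lemmas}

Given $\kappa$ and $\eta$, put
\[
k=\lceil(4\kappa+4)/\eta\rceil,\qquad m=2k-1,\qquad q=p^{1-\eta}.
\]
Fix $a>0$ such that $ma\le1/4$ and $|g|\le1/10$ on $[-ma,ma]$. For $\vu\in\R^m$, let $\theta(\vu)=a\sum_ju_j$.

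Every $h\in L^2(U)$ on $[-1,1]^m$ has a Hoeffding decomposition $h=\sum_Th^T$ over subsets $T\subseteq\{1,\ldots,m\}$. The component $h^T$ depends only on the variables in $T$, has mean zero in each of them, and is a signed sum of $2^{|T|}$ conditional expectations of $h$. Let $\Pi h=\sum_{|T|\ge k}h^T$. This orthogonal projection preserves boundedness. We say that $h$ has \emph{low order} if $\Pi h=0$ and \emph{high order} if $\Pi h=h$. A product $\prod_jh_j(u_j)$ with at least $k$ factors of mean zero has high order. For a function $h(x_1,\vu,y)$, these terms refer to $\vu$ with $(x_1,y)$ fixed.

Let $S$ be a uniformly random $m$-element subset of $\{2,\ldots,p\}$, and write $h_S(z)=h(x_1,\vx_S,y)$. For functions of $S$, put $\langle F,F'\rangle=\E_S\{F(S)F'(S)\}$, with norm $\|\cdot\|$. The function $S\mapsto h_S(z)$ is written $h_\bullet(z)$. In Lemmas~\ref{lem:moment}--\ref{lem:arr}, $Q=U\otimes\nu_0$ for an arbitrary probability measure $\nu_0$, and $p$ is sufficiently large in terms of $\kappa$ and $\eta$.

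\begin{lem}[Polynomial relations between Laplace transforms]\label{lem:laplace}
Suppose that \eqref{C} fails. Let $f_0,\ldots,f_d$ be $\nu$-square-integrable on bounded sets. Suppose that for all $\omega$ near zero the integrals below converge absolutely and
\[
\sum_{j=0}^d\omega^j\int f_j(y)e^{(\theta_0+\omega)y}\nu(dy)=0 .
\]
Then every $f_j$ vanishes $\nu$-almost everywhere.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:laplace}.}
Otherwise we may assume $f_d\ne0$. Let $\mu_j=f_je^{\theta_0y}\nu$, a finite signed measure. By analyticity the identity holds for imaginary $\omega$. Uniqueness of Fourier transforms gives $\sum_j(-1)^j\mu_j^{(j)}=0$, with derivatives in the sense of distributions. This is impossible if $d=0$.

If $d\ge1$, integrate $d$ times. Then $\mu_d$ is a polynomial plus a combination of primitives, of order at least one, of $\mu_0,\ldots,\mu_{d-1}$. Hence $\mu_d$ has a Lebesgue density $\varphi$ of locally bounded variation. This density is not almost everywhere zero and has at most countably many discontinuities. So $|\varphi|\ge c>0$ on some bounded open interval $J$. Comparing absolutely continuous parts gives $f_de^{\theta_0y}\rho=\varphi$ almost everywhere. Therefore
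\[
c^2\int_J\frac{dy}{\rho(y)}\le\int_Jf_d(y)^2e^{2\theta_0y}\rho(y)\,dy<\infty,
\]
which is \eqref{C}. \hfill$\Box$

\begin{lem}[Low-order estimating functions]\label{lem:rigid}
Suppose that \eqref{C} fails. Let $\psi(\vu,y)$ satisfy $\iint\psi^2e^{-|y|/4}\,dU\,d\nu<\infty$. Suppose that $\psi(\cdot,y)$ has low order for $\nu$-almost every $y$, and that $\int\psi(\vu,y)e^{y\theta(\vu)}\nu(dy)=0$ for almost every $\vu$. Then $\psi=0$ almost everywhere.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:rigid}.}

\noindent\textbf{Step 1 (smoothing).}
Let $0<\varepsilon<1/8$, and let $\chi$ be a smooth probability density supported in $[-\varepsilon,\varepsilon]^m$. On the cube $(-1+\varepsilon,1-\varepsilon)^m$, define
\[
\psi_\varepsilon(\vu,y)=\int\psi(\vu+\mathbf v,y)e^{y\theta(\mathbf v)}\chi(\mathbf v)\,d\mathbf v,\qquad
F(\vu,\vartheta)=\int\psi_\varepsilon(\vu,y)e^{\vartheta y}\nu(dy).
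\]
Put $n(y)=\|\psi(\cdot,y)\|_{L^2(U)}$. Each $\vu$-derivative of $\psi_\varepsilon$ of order $j$ is bounded by a constant times $(1+|y|)^je^{\varepsilon|y|/4}n(y)$. By Cauchy--Schwarz and Assumption~\ref{a1}, $\int n(y)e^{3|y|/8}d\nu<\infty$. Thus $F$ is smooth for $|\vartheta|<1/3$ and may be differentiated under the integral. Write $\partial_T=\prod_{j\in T}\partial/\partial u_j$. The two hypotheses on $\psi$ give
\[
\partial_TF=0\quad\text{whenever }|T|\ge k,\qquad F(\vu,\theta(\vu))=0 .
\]

\noindent\textbf{Step 2 (a polynomial relation).}
Fix $\vartheta$ and put $l(\vu)=\theta(\vu)-\vartheta$. Since $F$ vanishes on the hyperplane $\{l=0\}$, the quotient $F/l$ is smooth. By the Leibniz rule,
\begin{equation}\label{eq:Xi}
\Xi:=l^{m+1}\,\partial_1\cdots\partial_m(F/l)=\sum_{|T|<k}(-a)^{m-|T|}(m-|T|)!\;l^{|T|}\,\partial_TF .
\end{equation}
The first expression shows that $\Xi$ and its derivatives up to order $m$ vanish on the hyperplane. Now apply $\partial_1\cdots\partial_m$ to the second expression. In a nonzero term, at most $k-1$ derivatives can fall on $l^{|T|}$. At least $m-k+1=k$ distinct derivatives then fall on $F$. Hence $\partial_1\cdots\partial_m\Xi=0$.

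Let $\vu$ be so close to the hyperplane that the simplex with vertices $\vu$ and $\vu-l(\vu)\ve_j/a$, $j\le m$, lies in the cube. For each $j$, every point of this simplex is joined to the hyperplane by a segment in the simplex parallel to $\ve_j$. The function $\partial_2\cdots\partial_m\Xi$ is constant in the direction $\ve_1$ and zero on the hyperplane, so it is zero on the simplex. Repeating this argument with $\ve_2,\ldots,\ve_m$ gives $\Xi(\vu)=0$.

\noindent\textbf{Step 3 (conclusion).}
Fix $\vu$ and take $\vartheta=\theta(\vu)+\omega$, so that $l(\vu)=-\omega$. By Step 2, the right side of \eqref{eq:Xi} vanishes for all small $\omega$. This is a relation as in Lemma~\ref{lem:laplace}, with $f_0=(-a)^mm!\,\psi_\varepsilon(\vu,\cdot)$. Its integrability conditions follow from Step 1. Thus $\psi_\varepsilon(\vu,\cdot)=0$ for every $\vu$. Letting $\varepsilon\to0$ along a sequence gives $\psi=0$. \hfill$\Box$

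\begin{lem}[Moment bound]\label{lem:moment}
If $h$ has high order and $|h|\le1$, then for every function $F$ of $S$,
\[
\big\{\E_Q|\langle F,h_\bullet(z)\rangle|^q\big\}^{1/q}\le C\|F\|\,p^{-\eta k/2},
\]
where $C$ depends only on $m$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:moment}.}
Condition on $(x_1,y)$. The function $G=\langle F,h_\bullet(z)\rangle$ of $x_2,\ldots,x_p$ has Hoeffding components $G^T$ only for $k\le|T|\le m$. They satisfy $\|G^T\|_\infty\le2^{|T|}\E_S(|F|\mathbf 1\{T\subseteq S\})$. For $|T|=j$ we have $\PP(T\subseteq S)\le(2m/p)^j$, and $S$ has at most $m^j$ subsets of size $j$. Cauchy--Schwarz gives
\[
\sum_{|T|=j}\|G^T\|_\infty^2\le(8m^2/p)^j\|F\|^2 .
\]
Let $\vx'$ be an independent copy of $\vx$, and put
$\Delta_T=\sum_{T'\subseteq T}(-1)^{|T'|}G^T(\vx_{T\setminus T'},\vx'_{T'})$.
Then $\E(\Delta_T\mid\vx)=G^T$. Exchanging $x_i$ and $x_i'$ changes the sign of $\Delta_T$ if $i\in T$, and leaves it unchanged otherwise. By Jensen's inequality, the $L^q$ norm of $G$ is therefore at most that of $\sum_T\Delta_T\prod_{i\in T}\epsilon_i$, where the $\epsilon_i$ are independent random signs.

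The inequality of \citet{bonami} states that $\|\sum_Tc_T\prod_{i\in T}\epsilon_i\|_{L^q}^2\le\sum_T(q-1)^{|T|}c_T^2$ for real $c_T$ and $q\ge2$. Apply it given $(\vx,\vx')$ and use $|\Delta_T|\le2^{|T|}\|G^T\|_\infty$. This yields
\[
\|G\|_{L^q}^2\le\|F\|^2\sum_{j=k}^m(32m^2q/p)^j\le C\|F\|^2p^{-\eta k}.
\]
\hfill$\Box$

\begin{lem}[High-order perturbations are not remembered]\label{lem:stream}
Let $h$ have high order, $|h|\le1$, $0\le\tau\le1$ and $Q_S=(1+\tau h_S)Q$. Let $n\le N\le p^\kappa$. For a deterministic one-pass procedure with $M$ bits, let $d_S$ be the total variation distance between the laws of $V_n$ under i.i.d.\ inputs from $Q_S$ and from $Q$. Then
\[
\E_Sd_S\le7\tau\sqrt{1+M/q}+\varepsilon_p,
\]
where $\varepsilon_p\to0$ depends only on $p$, $\kappa$ and $\eta$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:stream}.}
All expectations over observations are under $Q$. Put $L=Np$, $j_0=\lceil2M/q\rceil+2$ and $B=\sqrt{6j_0}+2$. Since $B\le7\sqrt{1+M/q}$, we may assume $\tau B\le1$.

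\noindent\textbf{Step 1 (truncated likelihood ratios).}
Define random functions of $S$ by $\Lambda_0=1$ and
\[
Y_t=\Lambda_{t-1}h_\bullet(z_t),\qquad
\Lambda_t^+=\E(\Lambda_{t-1}+\tau Y_t\mid V_t),\qquad
\Lambda_t=\Lambda_t^+\,\mathbf 1\{\Lambda_t^+\le L\}\,\mathbf 1\{\|\Lambda_t^+\|\le2\}.
\]
The first indicator acts separately for each $S$. Without the indicators, this recursion computes the likelihood ratio of $V_t$ under $Q_S$ against $Q$. By induction, $\Lambda_t$ lies between zero and that ratio, so $d_S\le\E\{1-\Lambda_n(S)\}_+$. Also $\|Y_t\|\le2$ and $0\le\Lambda_t^+\le2L$.

Put $D_t=\Lambda_t^+-\Lambda_t\ge0$ and $G_t=\E(\sum_{i\le t}Y_i\mid V_t)$. For $i\le t$, the state $V_t$ is independent of $(z_1,\ldots,z_i)$ given $V_i$. Hence $\E(\Lambda_i^+\mid V_t)=\E(\Lambda_{i-1}+\tau Y_i\mid V_t)$. Summing over $i$ gives
\begin{equation}\label{eq:unroll}
\Lambda_t=1+\tau G_t-\sum_{i\le t}\E(D_i\mid V_t),\qquad 0\le\Lambda_t^+\le1+\tau G_t .
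\end{equation}

\noindent\textbf{Step 2 (two likely events).}
Let $F$ be determined by $z_1,\ldots,z_{i-1}$, with $\|F\|\le1$. Then $\|F\Lambda_{i-1}\|\le L$. Since $\eta k/2\ge2\kappa+2$, Lemma~\ref{lem:moment} and Markov's inequality give
\begin{equation}\label{eq:tail}
\PP\{|\langle F,Y_i\rangle|>1/N\mid z_1,\ldots,z_{i-1}\}\le(CNLp^{-2\kappa-2})^q\le e^{-q}.
\end{equation}
First take $F=Y_{i'}/2$ for $i'<i$. Outside an event of probability $N^2e^{-q}$, all off-diagonal entries of the Gram matrix of $Y_1,\ldots,Y_n$ are at most $2/N$ in absolute value. Its operator norm is then at most $6$, so
\begin{equation}\label{eq:bessel}
\sum_{i\le n}\langle F,Y_i\rangle^2\le6\quad\text{simultaneously for all }\|F\|\le1 .
\end{equation}

Next, for each time $t$ and each possible value $v$ of $V_t$, choose a unit vector $F_{t,v}$ with $\langle F_{t,v},G_t\rangle=\|G_t\|$ on $\{V_t=v\}$. These vectors are deterministic, and there are at most $N2^M$ of them. Fix one. By \eqref{eq:tail}, the probability that at least $j_0$ indices $i$ have $|\langle F_{t,v},Y_i\rangle|>1/N$ is at most $(Ne^{-q})^{j_0}\le e^{-qj_0/2}\le e^{-M-q}$.

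Let $\mathcal E$ be the event that \eqref{eq:bessel} holds and that every $F_{t,v}$ has fewer than $j_0$ such indices. Then $\PP(\mathcal E^c)\le2N^2e^{-q}$.

\noindent\textbf{Step 3 (bound on $G_t$).}
On $\mathcal E$ we have $\sum_{i\le t}\langle F_{t,V_t},Y_i\rangle\le\sqrt{6j_0}+1$. Indeed, Cauchy--Schwarz and \eqref{eq:bessel} bound the large terms, and the others sum to at most one. Off $\mathcal E$ the sum is at most $2N$. Taking expectations given $V_t$,
\[
\|G_t\|\le B-1+2N\,\PP(\mathcal E^c\mid V_t).
\]
Thus $\PP(\|G_t\|>B)\le4N^3e^{-q}$ and $\E\|G_t\|\le B$.

\noindent\textbf{Step 4 (mass lost by truncation).}
If $\|G_t\|\le B$, then \eqref{eq:unroll} gives $\|\Lambda_t^+\|\le2$, and so $\langle1,D_t\rangle\le\|\Lambda_t^+\|^2/L\le4/L$. Otherwise $\langle1,D_t\rangle\le2L$. Using \eqref{eq:unroll} once more,
\[
\E_Sd_S\le\tau\E\|G_n\|+\sum_{t\le n}\E\langle1,D_t\rangle\le\tau B+\frac4p+8N^5pe^{-q}.
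\]
The last two terms tend to zero uniformly in $N\le p^\kappa$. \hfill$\Box$

\begin{lem}[Two-site arrangement]\label{lem:arr}
Let $h$, $\tau$ and $N$ be as in Lemma~\ref{lem:stream}, and let $0<c<1$. For each $S$, let $P_S^0$, $P_S^1$ and $P_S^*$ be probability laws for one observation, with
\[
P_S^*\ge cQ,\qquad P_S^1-P_S^*=c\tau h_SQ .
\]
For every one-pass procedure with $M$ bits, there are a set $S$ and arrangements $\pi^0,\pi^1$ with the following property. The laws of the output under $(P_S^0,\pi^0)$ and $(P_S^1,\pi^1)$ are within total variation distance
\[
7\tau\sqrt{1+M/q}+\varepsilon_p+\TV\{(P_S^*)^{\otimes N},(P_S^0)^{\otimes N}\}.
\]
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:arr}.}
With $W_S=(P_S^*-cQ)/(1-c)$, we have the mixtures
\[
P_S^*=cQ+(1-c)W_S,\qquad P_S^1=cQ_S+(1-c)W_S .
\]
The arrangement $\pi^1$ sends each observation $z$ independently to the first site with probability $c(dQ_S/dP_S^1)(z)$. It presents that site first and keeps the original order within sites. The arrangement $\pi^0$ does the same with probability $c(dQ/dP_S^*)(z)$. We use versions of these probabilities with values in $[0,1]$.

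Under $(P_S^1,\pi^1)$, the stream consists of $n\sim\mathrm{Binomial}(N,c)$ independent draws from $Q_S$, followed by $N-n$ independent draws from $W_S$. Under $(P_S^*,\pi^0)$ the same holds with $Q$ in place of $Q_S$. Condition on $n$ and the seed. The second site cannot increase the distance between the laws of the state. By Lemma~\ref{lem:stream}, the distance between the outputs, averaged over $S$, is at most $7\tau\sqrt{1+M/q}+\varepsilon_p$. Average over $n$ and the seed, and then choose an $S$ for which this bound holds. Finally, replacing $P_S^*$ by $P_S^0$ while keeping $\pi^0$ adds at most the last term. \hfill$\Box$

\medskip
The last lemma is classical \citep{bochner}, and we include its short proof.

\begin{lem}[Separately rational functions]\label{lem:rat}
Let $f(u,v)$ be real analytic on an open rectangle. Suppose that its restriction to every horizontal or vertical segment is a ratio of polynomials of degree at most $d$. Then $f$ is rational.
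\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:rat}.}
For each $v$, the $2d+2$ functions $u^j$ and $u^jf(u,v)$, $0\le j\le d$, are linearly dependent. Let $d'$ be their largest rank as $v$ varies. Choose $d'$ of them, and points $u_1,\ldots,u_{d'}$, whose determinant of values is nonzero for some $v$. Add one more of the functions and a variable point $u$. The enlarged determinant vanishes identically. Expanding along the row of $u$ gives $A_1+A_2f=0$, where $A_1$ and $A_2$ are polynomials in $u$ with coefficients rational in $v$. They are not both zero, so $A_2\ne0$ and $f=-A_1/A_2$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:lasso}}

Put $\xi_i=r(y_i)-w(y_i)\vx_i\trans\vbeta_0$, $\bar\vxi=N^{-1}\sum_i\xi_i\vx_i=\hat\vc-\hat\vH\vbeta_0$ and $\vH=\E\hat\vH$. By \eqref{eq:stein}, \eqref{C} and $|\vx\trans\vbeta_0|\le1$, there is $c_1>0$ such that
\[
\E(\xi_i\mid\vx_i)=0,\qquad \E\{w(y)\mid\vx\}\ge c_1,\qquad \E\{w(y)^2+r(y)^2\mid\vx\}\le C .
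\]
In particular, $\vH\succeq c_1\vSigma\succeq c_1k_1\mathbf I$.

\noindent\textbf{Step 1 (deviation bounds).}
For independent centered vectors $X_i$ in $\R^d$, $d\ge2$, Nemirovski's inequality states that $\E\|\sum_iX_i\|_\infty^2\le C\log(d)\sum_i\E\|X_i\|_\infty^2$ \citep{dumbgen}. Hence $\E\|\bar\vxi\|_\infty^2+\E\|\hat\vH-\vH\|_{\max}^2\le C\log(p)/N$. By Markov's inequality, the event
\[
\|\bar\vxi\|_\infty\le\lambda/2,\qquad\|\hat\vH-\vH\|_{\max}\le c_1k_1/(32s)
\]
has at least the first stated probability. If $\rho$ is bounded away from zero on $J$, then $w$ and $r$ are bounded. Hoeffding's inequality and a union bound then give the second.

\noindent\textbf{Step 2 (cone condition and rates).}
Let $\mathcal S$ be the support of $\vbeta_0$. On this event, the objective in \eqref{eq:lasso} at $\vbeta_0+\vDelta$, minus its value at $\vbeta_0$, is at least
\[
\tfrac12\vDelta\trans\hat\vH\vDelta+\tfrac12\lambda\|\vDelta_{\mathcal S^c}\|_1-\tfrac32\lambda\|\vDelta_{\mathcal S}\|_1 .
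\]
Since $\hat\vH\succeq0$, it is also at least $\lambda\|\vDelta\|_1/2-2\lambda\|\vbeta_0\|_1$, so a minimizer exists. At any minimizer, the display gives $\|\vDelta\|_1\le4\|\vDelta_{\mathcal S}\|_1\le4\sqrt s\|\vDelta\|_2$. Consequently,
\[
\tfrac12c_1k_1\|\vDelta\|_2^2\le\vDelta\trans\hat\vH\vDelta\le3\lambda\sqrt s\|\vDelta\|_2,
\]
and both bounds follow. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:pkd}}

Under \eqref{C}, take $\phi=(w(y)\vx\vx\trans,r(y)\vx)$. It is square-integrable, and $\vbeta_0=(\E\hat\vH)^{-1}\E\hat\vc$. Conversely, suppose that (ii) holds and \eqref{C} fails. By adding a constant coordinate and deleting redundant ones, we may assume that the coordinates of $\phi$ are linearly independent in $L^2(U\otimes\nu)$ and that their span contains $1$.

\noindent\textbf{Step 1 (an estimating function for each $\vbeta$).}
Put $F(\vx,\theta)=\int\phi(\vx,y)e^{\theta y}\nu(dy)$. For complex $\theta$ with $|\mathrm{Re}\,\theta|<1/2$, this is analytic in $\theta$ and bounded by $C\|\phi(\vx,\cdot)\|_{L^2(\nu)}$. Therefore
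\[
\Gamma(\vbeta)=\int F(\vx,\vx\trans\vbeta)F(\vx,\vx\trans\vbeta)\trans\,U(d\vx)
\]
is real analytic on $\{\|\vbeta\|_1<1/2\}$.

Suppose that some $\Gamma(\vbeta)$ is nonsingular, and put $F_{\vbeta}(\vx)=e^{-g(\vx\trans\vbeta)}F(\vx,\vx\trans\vbeta)$. The coordinates of $F_{\vbeta}$ are linearly independent, so $\gamma\mapsto\int\gamma F_{\vbeta}\,dU$ maps $L^\infty(U)$ onto $\R^D$. For $\vbeta'\ne\vbeta$ close to $\vbeta$, there is thus a $\gamma$ with $\|\gamma\|_\infty\le1/2$ and
\[
\int(1+\gamma)F_{\vbeta}\,dU=\int F_{\vbeta'}\,dU .
\]
Since the span contains $1$, the function $1+\gamma$ is a probability density. This contradicts (ii).

Hence $\Gamma$ is singular everywhere. Near a point $\vbeta^0$ where its rank is largest, Cramer's rule gives a nonvanishing analytic vector $\mathbf a(\vbeta)$ in its kernel. Using a countable dense set of $\vbeta$ and continuity, we obtain for almost every $\vx$
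\begin{equation}\label{eq:kernel}
\mathbf a(\vbeta)\trans F(\vx,\vx\trans\vbeta)=0\quad\text{for all $\vbeta$ in a fixed neighborhood of $\vbeta^0$.}
\end{equation}

\noindent\textbf{Step 2 (restriction to a line).}
Let $\mathcal X_0$ be the set of $\vx$ for which \eqref{eq:kernel} holds, $\phi(\vx,\cdot)\in L^2(\nu)$, and $\mathbf a(\vbeta^0)\trans\phi(\vx,\cdot)\ne0$ in $L^2(\nu)$. By linear independence it has positive measure. By Fubini's theorem there is $\vx^0$ with $x_1^0\ne0$ such that
\[
\mathcal T=\{t:\vx^t:=\vx^0+t\ve_2\in\mathcal X_0\}
\]
accumulates at zero. Put $\mathbf d_1=\ve_1/x_1^0$ and $\mathbf d_2=\ve_2-x_2^0\ve_1/x_1^0$, so that $(\vx^t)\trans\mathbf d_1=1$ and $(\vx^t)\trans\mathbf d_2=t$. Let $\alpha(u,v)=\mathbf a(\vbeta^0+u\mathbf d_1+v\mathbf d_2)$. For a small $\varepsilon>0$ and $(t,\omega)\in\Omega:=(-\varepsilon,\varepsilon)^2$, define
\[
\mathcal L(t,\omega)=\mathrm{span}\{\alpha(\omega-tv,v):|v|<\varepsilon\}\subseteq\R^D .
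\]
By \eqref{eq:kernel},
\begin{equation}\label{eq:perp}
\mathcal L(t,\omega)\perp F\big(\vx^t,(\vx^t)\trans\vbeta^0+\omega\big)\quad\text{for }(t,\omega)\in\Omega\text{ with }t\in\mathcal T .
\end{equation}

\noindent\textbf{Step 3 (the subspaces are rational).}
Let $d\ge1$ be the largest dimension of $\mathcal L$ on $\Omega$, attained at $(t_*,\omega_*)$. Choose $v_1,\ldots,v_d$ and a set $I$ of $d$ rows such that the analytic matrix $W=[\alpha(\omega-tv_j,v_j)]_{j\le d}$ has $\det W_I\ne0$ at this point. Wherever $\det W_I\ne0$, the columns of $WW_I^{-1}$ are the unique basis of $\mathcal L$ whose rows in $I$ form the identity matrix.

Fix $|v|<\varepsilon$. An analytic curve has the same span as its Taylor coefficients at any point. So $\mathcal L(t,\omega)$ is spanned by
\[
\{(\partial_2-t\partial_1)^j\alpha\}(\omega-tv,v),\qquad j=0,1,\ldots
\]
Some $d$ of these vectors form a basis at $(t_*,\omega_*)$, and hence also nearby. Along a line on which $\omega-tv$ is constant, they are polynomials in $t$ of bounded degree. Near $(t_*,\omega_*)$, the entries of $WW_I^{-1}$ are therefore rational of bounded degree along all such lines.

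Apply this to two values $v\ne v'$, and use Lemma~\ref{lem:rat} in the coordinates $(\omega-tv,\omega-tv')$. We obtain a polynomial matrix $A(t,\omega)$ and a nonzero polynomial $A_0(t,\omega)$ with $A_0W=AW_I$ near $(t_*,\omega_*)$. By analyticity this identity holds on all of $\Omega$.

\noindent\textbf{Step 4 (contradiction).}
The nonzero analytic function $A_0\det W_I$ cannot vanish on a family of lines $t=\text{const}$ that accumulates inside $\Omega$. So there is $t\in\mathcal T$, $|t|<\varepsilon$, for which its zeros in $\omega$ are isolated. Away from these zeros, the columns of $A(t,\omega)$ span $\mathcal L(t,\omega)$. By \eqref{eq:perp} and continuity,
\[
A(t,\omega)\trans F\big(\vx^t,(\vx^t)\trans\vbeta^0+\omega\big)=0,\qquad|\omega|<\varepsilon .
\]
By Lemma~\ref{lem:laplace}, every coefficient of the polynomial $A(t,\cdot)\trans$ annihilates $\phi(\vx^t,y)$ for $\nu$-almost every $y$. Since $\alpha(\omega,0)\in\mathcal L(t,\omega)$, it follows that $\alpha(\omega,0)\trans\phi(\vx^t,\cdot)=0$ away from the isolated zeros. Letting $\omega\to0$ gives $\mathbf a(\vbeta^0)\trans\phi(\vx^t,\cdot)=0$, which contradicts $\vx^t\in\mathcal X_0$. \hfill$\Box$

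\subsection{Proof of Theorem \ref{thm:main}}

\noindent\textbf{Step 1 (sufficiency).}
Under \eqref{C}, use $\hat\vbeta=\hat\vH^{-1}\hat\vc$, with the value zero if $\hat\vH$ is singular. In the notation of the proof of Theorem~\ref{thm:lasso}, the Frobenius norm of $\hat\vH-\vH$ is $O_P(p/\sqrt N)$, and $\|\bar\vxi\|_2=O_P(\sqrt{p/N})$. Since $N\ge p^4$,
\[
\hat\beta_1-\beta_{0,1}=\ve_1\trans\vH^{-1}\bar\vxi+o_P(N^{-1/2})
\]
uniformly on $\mathcal P_s$. The first term is centered, and its variance is at most $CN^{-1}\ve_1\trans\vH^{-1}\vSigma\vH^{-1}\ve_1\le C/N$.

If $\nu=\mathcal N(\mu_0,\sigma_0^2)$, take instead $w=\sigma_0^2$ and $r(y)=y-\mu_0$. Given the covariates of the pooled sample, $\sqrt N(\hat\beta_1-\beta_{0,1})$ is then centered normal with variance $\ve_1\trans\hat\vH^{-1}\ve_1=\sigma^2(P)\{1+o_P(1)\}$.

To use finitely many bits, round each entry of $w(y_i)^{1/2}\vx_i$ and $r(y_i)\vx_i$ to the nearest multiple of $N^{-3}$ in $[-N,N]$. Then accumulate the sums exactly. This takes $O(p^2\log N)$ bits and does not depend on the order. With probability $1-O(1/N)$, it changes each entry of $\hat\vH$ and $\hat\vc$ by at most $3N^{-2}$, which affects neither conclusion.

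\noindent\textbf{Step 2 (a base model and two spaces of directions).}
Let $P_S^0$ have design $U$ and coefficient vector $\vbeta^S=a\sum_{j\in S}\ve_j$. Let $\mathcal K$ be the $L^2$ space of functions of $(x_1,\vx_S,y)$ under this law. It does not depend on $S$ or $p$. Writing $\theta=\theta(\vx_S)$, the score for the first coefficient is
\[
\dot\ell=x_1\{y-g'(\theta)\}\in\mathcal K .
\]
Let $\mathcal G$ be the space of bounded functions of $(x_1,\vx_S)$. Let $\mathcal H$ be the space of bounded $\zeta(x_1,\vx_S,y)$ that vanish for large $|y|$ and for which $\zeta e^{y\theta-g(\theta)}$ has high order. Elements of $\mathcal H$ have mean zero.

If $\psi\in\mathcal K$ is orthogonal to $\mathcal H$, then $\psi$ has low order. Indeed, let $\varphi$ be bounded and vanish for large $|y|$. Then $e^{g(\theta)-y\theta}\,\Pi\varphi\in\mathcal H$, so
\[
0=\iint\psi\,\Pi\varphi\,dU\,d\nu=\iint\varphi\,\Pi\psi\,dU\,d\nu .
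\]
This has two consequences.

(i) \emph{If \eqref{C} fails, then $\mathcal G+\mathcal H$ is dense in $\mathcal K$.} A function $\psi$ orthogonal to both spaces has low order and satisfies $\int\psi e^{y\theta}d\nu=0$ for almost all covariates. Also $e^{y\theta}\ge e^{-|y|/4}$. Lemma~\ref{lem:rigid}, applied for almost every fixed $x_1$, gives $\psi=0$.

(ii) \emph{If $\nu$ is not Gaussian, then $\|\dot\ell-\zeta\|_{\mathcal K}<\|\dot\ell\|_{\mathcal K}$ for some $\zeta\in\mathcal H$.} Otherwise $\dot\ell$ is orthogonal to $\mathcal H$, so $g'(\theta(\vu))$ has low order. Differentiating in $k$ distinct coordinates gives $g^{(k+1)}=0$ on an interval. By analytic continuation, the characteristic function of $\nu$ is the exponential of a polynomial. The theorem of \citet{marc} states that such a polynomial has degree at most two, so $\nu$ is Gaussian.

\noindent\textbf{Step 3 (a local testing bound).}
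Fix $c_0>0$, $\zeta\in\mathcal H$ and a centered $\gamma\in\mathcal G$, and put $\delta=c_0/\sqrt N$. Let $P_S^1$ have design $(1+\delta\gamma)U$ and coefficient vector $\vbeta^S+\delta\ve_1$. It has $m+1=s_0(\kappa,\eta)$ nonzero coefficients, so both models belong to $\mathcal P_s$ for large $p$. Define $P_S^*=P_S^1-\delta\zeta P_S^0$.

Choose $R$ such that $\zeta=0$ for $|y|>R$ and $\nu([-R,R])>0$. Let $\nu_0$ be $\nu$ conditioned on $[-R,R]$, and let $Q=U\otimes\nu_0$. For large $p$, $P_S^*$ is a probability measure with $P_S^*\ge cQ$ for a constant $c\in(0,1)$. The density of $P_S^1-P_S^*$ with respect to $Q$ has high order and is uniformly $O(\delta)$. Thus Lemma~\ref{lem:arr} applies with $\tau=O(N^{-1/2})$. Since $M=o(Nq)$, we have $\tau\sqrt{1+M/q}\to0$.

By Assumption~\ref{a1}, we have in $\mathcal K$ the expansion
\[
\frac{dP_S^*}{dP_S^0}=(1+\delta\gamma)e^{\delta x_1y-g(\theta+\delta x_1)+g(\theta)}-\delta\zeta
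=1+\delta(\dot\ell+\gamma-\zeta)+O(\delta^2).
\]
Put $v=c_0\|\dot\ell+\gamma-\zeta\|_{\mathcal K}$. By local asymptotic normality \citep[Lemma 25.14]{vdv}, the log-likelihood ratio of $N$ observations converges under $P_S^0$ to $Z\sim\mathcal N(-v^2/2,v^2)$. Hence the total variation distance between the product measures tends to $\E(1-e^Z)_+=2\Phi(v/2)-1$. By Lemma~\ref{lem:arr}, there are $S$, $\pi^0$ and $\pi^1$ for which the laws of $\hat\beta_1$ under $(P_S^0,\pi^0)$ and $(P_S^1,\pi^1)$ are within distance
\begin{equation}\label{eq:test}
2\Phi\big(c_0\|\dot\ell+\gamma-\zeta\|_{\mathcal K}/2\big)-1+o(1).
\end{equation}

\noindent\textbf{Step 4 (necessity in (a)).}
Suppose that \eqref{C} fails, and let $c_0>0$ be arbitrary. By (i), choose $\gamma$ and $\zeta$ so that \eqref{eq:test} is at most $1/4+o(1)$. Centering $\gamma$ only reduces the norm, because $\dot\ell$ and $\zeta$ are centered. The first coefficients of the two models differ by $\delta$. Under one of them, therefore, $\sqrt N|\hat\beta_1-\beta_{0,1}|\ge c_0/2$ with probability at least $3/8-o(1)$. This excludes root-$N$ consistency.

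\noindent\textbf{Step 5 (necessity in (b)).}
Suppose that $\nu$ is not Gaussian. Take $c_0=1$, $\gamma=0$ and $\zeta$ as in (ii). Under $P_S^0$, the variable $x_1$ is centered and independent of the other covariates, so $\sigma(P_S^0)=1/\|\dot\ell\|_{\mathcal K}$. The two information matrices agree up to a factor $1+o(1)$ in the positive semidefinite order. Hence $\sigma(P_S^1)/\sigma(P_S^0)\to1$.

For an efficient procedure, the probabilities of $\{\hat\beta_1>\delta/2\}$ under the two models would then differ by $2\Phi(\|\dot\ell\|_{\mathcal K}/2)-1+o(1)$. This contradicts \eqref{eq:test}. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:count}}

Let $R=\lceil c_2\log p\rceil$, with $c_2>0$ chosen below, and let $\mathcal Y=\{-R,\ldots,R\}$. The constants $C_1,C_2,C_3>1$ in this proof depend only on $a$ and $m$.

\noindent\textbf{Step 1 (a partition of unity).}
Let $X$ be uniform on $[-1,1]$. We construct functions $A_i$ on $[-1,1]$, $i\in\mathcal Y$, such that
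\begin{equation}\label{eq:unity}
\sum_{i\in\mathcal Y}A_i=1,\qquad \sum_{i\in\mathcal Y}\|A_i\|_\infty\le C_1^R,\qquad
\E\{A_i(X)e^{yaX}\}=0\ \text{ for }y\in\mathcal Y\setminus\{i\}.
\end{equation}
Consider a combination $\sum_{y\in\mathcal Y}b_ye^{yax}$. Substituting $t=e^{ax}$ and multiplying by $t^R$ turns it into a polynomial of degree at most $2R$ on $[e^{-a},e^a]$. Expand it in the Legendre polynomials of this interval. They are bounded by one there, and their coefficients are at most $C^R$. It follows that the functional taking the combination to $b_i$ has norm at most $C^R$ with respect to $L^1(U)$.

By the Hahn--Banach theorem, for each $i\ne0$ there is $A_i$ with $\|A_i\|_\infty\le C^R$ and
\[
\E\{A_i(X)e^{yaX}\}=\mathbf 1\{y=i\}\,\E e^{iaX},\qquad y\in\mathcal Y .
\]
Setting $A_0=1-\sum_{i\ne0}A_i$ gives \eqref{eq:unity}.

\noindent\textbf{Step 2 (two densities whose difference has high order).}
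For $\mathbf i\in\mathcal Y^m$, let $A_{\mathbf i}(\vu)=\prod_jA_{i_j}(u_j)$, and let $\mathrm{med}(\mathbf i)$ be the median of the entries of $\mathbf i$. Then $\sum_{\mathbf i}A_{\mathbf i}=1$. Put
\[
\delta=\frac{2p^{-\eta}}{\sqrt{1+M/p}},\qquad
v_\delta(x_1,\vu)=\sum_{\mathbf i}e^{-\delta x_1\mathrm{med}(\mathbf i)}A_{\mathbf i}(\vu),
\]
and define unnormalized densities with respect to $U\otimes\nu$ by
\[
f^0=e^{y\theta(\vu)},\qquad f^1=v_\delta(x_1,\vu)\,e^{y\{\theta(\vu)+\delta x_1\}} .
\]
Their difference is
\begin{equation}\label{eq:diff}
f^1-f^0=\sum_{\mathbf i}\big[e^{\delta x_1\{y-\mathrm{med}(\mathbf i)\}}-1\big]\prod_{j=1}^mA_{i_j}(u_j)e^{yau_j}.
\end{equation}
Fix $y\in\mathcal Y$. Terms with $\mathrm{med}(\mathbf i)=y$ vanish. In every other term, at least $k$ of the $2k-1$ indices differ from $y$. By \eqref{eq:unity}, the product then has at least $k$ factors of mean zero. Thus \eqref{eq:diff} has high order for every $y\in\mathcal Y$.

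For large $p$ we have $\delta R\le1$, and \eqref{eq:unity} gives
\begin{equation}\label{eq:size}
|v_\delta-1|\le\delta C_2^R,\qquad|f^1-f^0|\le\delta C_2^R\quad\text{for }y\in\mathcal Y .
\end{equation}
Put $C_3=8eC_2$, and choose $c_2$ so that $C_3^R=O(p^{\eta/4})$. Then $v_\delta\to1$ uniformly.

\noindent\textbf{Step 3 (normalization and tails).}
For $i=0,1$, let $Z_i=\iint f^i\,dU\,d\nu$ and $P_S^i=Z_i^{-1}f_S^i\,(U\otimes\nu)$. These are GLMs with coefficient vectors $\vbeta^S=a\sum_{j\in S}\ve_j$ and $\vbeta^S+\delta\ve_1$. Their design densities are proportional to $e^{g(\theta)}$ and $v_\delta e^{g(\theta+\delta x_1)}$. By the choice of $a$, both densities and both $Z_i$ lie between $1/2$ and $2$ for large $p$. Hence both models belong to $\mathcal P_s$.

Since $g$ is finite everywhere, for each fixed $t>0$,
\[
\int_{|y|>R}e^{|y|}d\nu\le e^{-tR}\int e^{(t+1)|y|}d\nu=O(p^{-tc_2}).
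\]
So $f^0$ and $f^1$ have mass $o(p^{-\kappa})$ on $\{|y|>R\}$. On $\{|y|\le R\}$ their masses are equal, because \eqref{eq:diff} has high order. Therefore $Z_1-Z_0=o(p^{-\kappa})$.

Let $P_S^*$ have density $f_S^0/Z_1$ on $\{|y|\le R\}$ and $f_S^1/Z_1$ elsewhere. It is a probability measure, and
\[
\TV\{(P_S^*)^{\otimes N},(P_S^0)^{\otimes N}\}\le N\,\TV(P_S^*,P_S^0)=o(1).
\]

\noindent\textbf{Step 4 (conclusion).}
Let $\nu_0$ be $\nu$ conditioned on $\mathcal Y$, and let $Q=U\otimes\nu_0$. For large $p$ we have $\nu(\mathcal Y)\ge1/2$, so $P_S^*\ge cQ$ with $c=e^{-R}/4$. By Step 2 and \eqref{eq:size}, we can write $P_S^1-P_S^*=c\tau h_SQ$, where $h$ has high order, $|h|\le1$ and $\tau=\delta C_3^R$. Moreover,
\[
\tau\sqrt{1+M/q}\le\delta C_3^R\,p^{\eta/2}\sqrt{1+M/p}=O(p^{-\eta/4}).
\]
By Lemma~\ref{lem:arr}, there are a set $S$ and two arrangements under which the laws of $\hat\beta_1$ for $P_S^0$ and $P_S^1$ are within distance $o(1)$. This bound is uniform in $N$, $M$ and the procedure. The events $\{|\hat\beta_1|<\delta/2\}$ and $\{|\hat\beta_1-\delta|<\delta/2\}$ are disjoint. Under one of the two models, the error is therefore at least $\delta/2$ with probability at least $1/2-o(1)$. \hfill$\Box$

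\end{document}
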